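# Option Hierarchies Are the Agents Without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical option-critic models are coagent networks in which options call one another and every decision depends on the current observation. Their policy gradients are known. We determine the set of policies over which these gradients search. Call an agent *clockless* if, for every $p>0$, it can be imitated by an agent whose actions take effect only with probability $p$ and who is not told when they do. We prove that the limits of option hierarchies are exactly the clockless agents. To approximate all of them within $\varepsilon$ over $T$ steps, $\Theta(T^2/\varepsilon)$ levels are necessary and sufficient, however wide the levels are. One direction follows from a dichotomy for all finite coagent networks: a network design admits a clock exactly when it has two consecutive execution paths that avoid each other. As consequences, we obtain the best hierarchical return in any partially observed task, the sharp worst-case loss of a factor $e$ per step, and separations between all depths at unlimited width. One extra bit in the execution rule makes hierarchies universal.

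## 1 Introduction

**Background and related works.** An option hierarchy is a stack of stochastic policies. Each calls a policy below it and regains control when that policy terminates (Sutton, Precup, and Singh 1999). Option-Critic (Bacon, Harb, and Precup 2017) and Hierarchical Option-Critic, or HOC (Riemer, Liu, and Tesauro 2018), train such stacks end to end. Shokrian Zini et al. (2020) treat them as coagent networks (Thomas 2011; Kostas, Nota, and Thomas 2020). They describe each step of a network by an *execution path* and derive a policy gradient theorem for arbitrary execution rules. In their experiments the smallest hierarchy does best, and they leave open which network designs suit which tasks.

That question begins with representation. In a discounted Markov decision process a memoryless policy is optimal, so hierarchy can only affect learning. Often, however, features alias different states, or a goal is redrawn in each episode without being shown. The task is then a partially observable process (POMDP), and the stack of active options is the agent's only memory. Which history-dependent policies can this memory produce, and what does one more level add?

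The closest earlier work is by Steckelmacher et al. (2018). They show that options can represent finite-state controllers if the choice of the next option may depend on the previous one. They also show that, without this change, one layer of options cannot emit $ABAB\ldots$ under a constant observation. This leaves open deeper hierarchies, approximation, and the class that is represented. Recent work studies what learned terminations contribute (Liu and Jing 2026a) and the loss from semi-Markov execution (Liu and Jing 2026b). We know of no earlier characterization of the class.

We borrow several ideas from probability. Our definition of a clockless agent is a controlled analogue of Mecke's (1968) description of Cox processes as the point processes that are $p$-thinnings for every $p$. The determinant identity in Theorem 3.2 is a form of the all-minors matrix-tree theorem (Chaiken 1982) and of Fomin's (2001) identity. The link between trees and resolvents of Markov chains is studied by Dellacherie, Martínez, and San Martín (2014). We prove everything we use from these sources.

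**Contributions and novelties.** We start with arbitrary finite coagent networks, loops and cycles included, and give

- a necessary and sufficient condition on execution paths for every network on a given graph to be clockless (Theorem 3.2).

Option hierarchies meet this condition. We show that being clockless is their only restriction, which yields our main result,

- the exact closure of option hierarchies, with the optimal order of the depth needed to approximate it (Theorem 3.3).

Optimizing over all hierarchies then reduces to ordinary POMDP planning. We use this to find

- the sharp price of using a hierarchy, a factor $e^{T-1}$ over $T$ steps (Theorem 4.1).

In neural networks, enough width can make up for missing depth, though the cost may be exponential (Telgarsky 2016). For options no width suffices. We prove

- sharp bounds at every depth, including a search time of $G^{1/N}$, up to logarithmic factors, for $N$ levels and $G$ hidden goals (Theorems 4.3–4.5).

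Section 5 shows how to give a hierarchy a clock.

## 2 Preliminaries

Fix finite sets $\mathcal S$ of observations and $\mathcal A$ of actions. A *behavior* $\sigma$ is any history-dependent policy. We identify it with the numbers
$$\sigma(a_{1:t}\,\|\,s_{1:t})=\prod_{i\le t}\sigma(a_i\mid s_{1:i},a_{1:i-1}).$$
These are the nonnegative arrays that equal $1$ at $t=0$ and whose sum over $a_t$ is the entry for $t-1$. The set $\mathcal B$ of behaviors is therefore compact under pointwise convergence. We also use the following notions.

- An *environment* is any rule for drawing $s_t$ given the earlier history.
- A *task* of horizon $T$ is an environment together with a payoff in $[0,1]$ determined by the first $T$ observation–action pairs. We write $J(\sigma)$ for the expected payoff and $V^*=\max_\sigma J(\sigma)$. For a POMDP, take the normalized expected return given the history.
- The distance $d_T(\sigma,\sigma')$ is the supremum over environments of the total variation distance between the laws of the first $T$ pairs.

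Pointwise convergence is equivalent to convergence in every $d_T$, and $|J(\sigma)-J(\sigma')|\le d_T(\sigma,\sigma')$.

An *$N$-level hierarchy* is a finite rooted tree of height at most $N$ whose leaves are labelled by actions. The other vertices are options. Option $v$ has a policy $\pi_v(\cdot\mid s)$ over its children and a termination probability $\beta_v(s)$. The root never terminates, and leaves always do.

At the first step the root is called. An option that is called selects and calls a child, until a leaf is reached and its action is played. At each later step, the ancestors of the last leaf are tested for termination from the bottom up. The first one that does not terminate *resumes* and calls a child. All decisions within a step use that step's observation.

This is the HOC rule. The case $N=1$ is a memoryless policy, and $N=2$ is Option-Critic. Our trees can be given the regular shape $\langle m_1,\dots,m_N\rangle$ of Shokrian Zini et al. by inserting always-terminating options with one child and adding children of probability zero.

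Let $\mathcal H_N$ be the set of behaviors of $N$-level hierarchies of any width. Put $\mathcal H=\bigcup_N\mathcal H_N$ and $V_{\mathcal H}=\sup_{\sigma\in\mathcal H}J(\sigma)$. Parameters stay fixed during an episode.

## 3 Clockless Coagent Networks

**Definition 1.** Let $\tau\in\mathcal B$ and $0<p\le1$. Run $\tau$ in *ticks*. At each tick it sees the current observation and proposes an action. An independent coin, which $\tau$ does not see, *accepts* the proposal with probability $p$. An accepted action goes to the environment, which returns the next observation. After a rejection the observation stays the same. The behavior seen by the environment is the **thinning** $\Theta_p\tau$.

Explicitly, draw independent geometric variables $k_1,\dots,k_t\ge1$ of mean $1/p$, and show each $s_i$ to $\tau$ for $k_i$ ticks. Then $(\Theta_p\tau)(a_{1:t}\,\|\,s_{1:t})$ is the probability that $\tau$ proposes $a_i$ at tick $k_1+\dots+k_i$ for every $i$. This is a uniformly convergent series in the entries of $\tau$, so $\Theta_p$ is continuous. Two coins in succession act as one, so $\Theta_p\Theta_q=\Theta_{pq}$. Hence the sets $\Theta_p\mathcal B$ are compact and shrink as $p$ decreases.

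**Definition 2.** A behavior is **clockless** if it belongs to the closed set $\mathcal C=\bigcap_{p>0}\Theta_p\mathcal B$.

A clockless agent may have unlimited memory. What it lacks is a signal that a step has taken place, unless the observation changes.

**Lemma 3.1.** *Run a clockless behavior on a fixed observation sequence with $s_{t+1}=\dots=s_{t+n}$. For distinct actions $b_1,\dots,b_n$,*
$$\Pr(a_{t+1}=b_1,\dots,a_{t+n}=b_n)\le e^{-(n-1)}.$$

*Proof.* Write the behavior as $\Theta_p\tau$ with $p<1$, and condition on everything up to the $t$-th acceptance. Let $\tau$ continue forever on the repeated observation. Condition also on its proposals, which are independent of the remaining coins. The first $n$ accepted proposals have the law of $a_{t+1},\dots,a_{t+n}$.

Let $\nu$ be the first accepted tick among those proposing $b_n$. The event requires $\nu<\infty$. For each $i<n$, it also requires exactly one acceptance among the ticks before $\nu$ that propose $b_i$. Given $\nu$, these $n-1$ conditions concern disjoint sets of fresh coins. Each has probability $kp(1-p)^{k-1}\le e^{p-1}$ for some $k$. Let $p\to0$. ∎

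### 3.1 Dichotomy Theorem

We represent a finite coagent network by a graph. A vertex stands for a coagent together with the part of its input that does not come from the environment. The edges are the moves allowed by the execution rule.

**Definition 3.** An **execution graph** is a finite directed graph with a start vertex $x_0$, *action vertices*, and *internal vertices*. No edge enters $x_0$. Every vertex is reachable from $x_0$ and has a path of positive length to an action vertex. An **execution path** leads from $x_0$ or an action vertex, through internal vertices only, to an action vertex.

A **network** on the graph labels the action vertices by actions. For each observation, it gives each vertex a distribution on its outgoing edges, such that the walk from any vertex reaches an action vertex almost surely. At step $t$ the network walks from $x_{t-1}$, using $s_t$, to the next action vertex $x_t$ and plays its label.

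**Definition 4.** A **relay** is an execution path from $w$ to $x$ together with one from $x$ to $y$, where $w\ne x$ and $y\ne x$, such that the two share no internal vertex.

**Theorem 3.2.** *If an execution graph has no relay, every network on it is clockless. If it has a relay, then for suitable $\mathcal S$ and $\mathcal A$ some network on it is not clockless.*

*Proof.* Assume there is no relay. Let $O$ be the set of internal vertices and $X$ the set of all other vertices.

*Step 1: deterministic networks.* Choose one outgoing edge at each vertex, with no cycle inside $O$. Following these edges to the next action vertex defines a map $\varphi:X\to X$. We claim that $\varphi\circ\varphi=\varphi$.

Let $x=\varphi(w)$ and $y=\varphi(x)$, and suppose $y\neq x$. Then $w\ne x$. The two execution paths are not a relay, so they meet at an internal vertex. From there on they coincide, which gives $x=y$, a contradiction.

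*Step 2: minors.* Fix a network and an observation, and let $W$ be the matrix of edge probabilities. The transition matrix from $x_{t-1}$ to $x_t$ is
$$P=W_{XX}+W_{XO}(I-W_{OO})^{-1}W_{OX}.$$
Take $U\subseteq X$ in a fixed order and $w,y\in X$. Put $Y=(w,U)$ and $Z=(y,U)$. We claim that
$$\det P_{YZ}\ge0.\tag{1}$$
If $w$ or $y$ lies in $U$, a row or column repeats and the determinant is zero. Otherwise use the Schur complement formula
$$\det(I-W_{OO})\,\det P_{YZ}=\det\begin{pmatrix}I-W_{OO}&-W_{OZ}\\ W_{YO}&W_{YZ}\end{pmatrix}.\tag{2}$$
The first factor is positive, since $W_{OO}$ has spectral radius below $1$.

Each row on the right belongs to a different vertex and is affine in that vertex's distribution. By multilinearity, the right side is the expectation of the same determinant when every vertex independently draws one edge and follows it surely.

If the drawn edges contain a cycle inside $O$, the rows of that cycle sum to zero. Otherwise the drawn $W_{OO}$ is nilpotent, and by (2) the determinant is that of the matrix $(\mathbf 1\{\varphi(u)=z\})_{u\in Y,z\in Z}$. This matrix is singular unless $\varphi$ maps $Y$ onto $Z$. In that case every element of $U$ lies in the image of $\varphi$, so Step 1 shows that it is fixed. The matrix is then the identity. The random determinant is thus always $0$ or $1$, which proves (1).

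*Step 3: undoing the thinning.* Let $\lambda=(1-p)/p$. Taking $w=y$ in (1) shows that all principal minors of $P$ are nonnegative, so
$$\det(I+\lambda P)=\sum_U\lambda^{|U|}\det P_{UU}\ge1.$$
Define $K=p^{-1}P(I+\lambda P)^{-1}$. Evaluating a bordered determinant in two ways, by its Schur complement and by expansion in minors, gives
$$p\,K_{wy}\det(I+\lambda P)=\det\begin{pmatrix}P_{wy}&\lambda P_{wX}\\ P_{Xy}&I+\lambda P\end{pmatrix}=\sum_U\lambda^{|U|}\det P_{(w,U)(y,U)}\ge0.$$
Moreover $K\mathbf 1=\mathbf 1$, and the column of $x_0$ is zero in $K$, as it is in $P$. So $K$ is a transition matrix into the action vertices. It satisfies $P=pK+(1-p)PK$, and iteration gives
$$P=\sum_{k\ge1}p(1-p)^{k-1}K^k.$$
Construct $K$ for each observation. Let $\tau$ start at $x_0$, move by the appropriate $K$ at every tick, and propose the label it reaches. Between acceptances it moves by $P$, so $\Theta_p\tau$ is the behavior of the network. As $p$ was arbitrary, the network is clockless.

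*Step 4: the converse.* Take a relay through $w,x,y$. Label $x$ by $A$ and all other action vertices by $B$. Cut a path from $x_0$ to $w$ into $k\ge0$ execution paths. Erase the loops from each of these and from the two relay paths.

Under observation $i\le k$, make the $i$-th path deterministic. Under observation $k+1$, make both relay paths deterministic. This is consistent because $w\ne x$ and the paths share no internal vertex. Let all remaining choices be uniform, so that every walk reaches an action vertex. On the observations $1,\dots,k,k+1,k+1$, the last two actions are surely $A,B$. By Lemma 3.1 the network is not clockless. ∎

*Remark 1.* Sharing parameters only restricts the networks available on a graph. The first half of the theorem therefore holds for every parametrization.

### 3.2 Representation Theorem

Let $N(T,\varepsilon)$ be the least $N$ such that, for all finite $\mathcal S$ and $\mathcal A$, every clockless behavior is within $d_T$-distance $\varepsilon$ of a member of $\mathcal H_N$.

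**Theorem 3.3.** *For all finite $\mathcal S$ and $\mathcal A$, the closure of $\mathcal H$ is $\mathcal C$. Moreover, for $T\ge3$ and $0<\varepsilon\le1/4$,*
$$\frac{(T-1)(T-2)}{4\varepsilon}\le N(T,\varepsilon)\le\frac{32\,T^2}{\varepsilon}.$$

*Proof that $\mathcal H\subseteq\mathcal C$.* The execution graph of a hierarchy has the leaves as action vertices and two internal vertices $\pi_v,\beta_v$ for each option $v$. Compare Figure 1 of Shokrian Zini et al. An execution path climbs through $\beta$-vertices, crosses from $\beta_u$ to $\pi_u$ at the option $u$ that resumes, and descends through $\pi$-vertices. The path from $x_0$ enters the root's $\pi$-vertex directly, and we say that it turns at the root.

Suppose a path into a leaf $x$ turns at $u$ and a path out of $x$ turns at $u'$. Both are ancestors of $x$. If $u'$ is at or below $u$, both paths contain $\pi_{u'}$. If $u'$ is strictly above $u$, both contain $\beta_u$. So there is no relay, and Theorem 3.2 applies. ∎

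The next proposition gives the reverse inclusion. With $p$ the power of two in $(\varepsilon/4T,\varepsilon/2T]$, it also gives the upper bound on $N(T,\varepsilon)$. The lower bound is proved in Section 3.3.

**Proposition 3.4.** *Let $p=2^{-b}$ for an integer $b\ge0$. Every $\sigma\in\Theta_p\mathcal B$ is within $d_T$-distance $2Tp$ of a hierarchy with at most $8T/p$ levels.*

*Proof.* Write $\sigma=\Theta_p\tau$. We group ticks into rounds and rounds into phases. For $j=0,\dots,b$, phase $j$ has $4T/(2^jp)$ rounds, each of rate $2^jp$. Let $p_k$ be the rate of round $k$. There are $L=8T/p-4T$ rounds in total.

In round $k$, each tick ends the round with probability $p/p_k$. The last proposal of the round is then accepted with probability $p_k$. Given the past, every tick is accepted with probability $p$, so this process generates $\sigma$. The last phase has rate $1$, so $T$ acceptances surely occur within $L$ rounds.

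By Markov's inequality, a phase has fewer than $T$ acceptances with probability at most $1/4$, independently of the other phases. Let $k_t$ be the round of the $t$-th acceptance, for $t\le T$. It lies in phase $j$ with probability at most $4^{-j}$. Hence
$$\mathbb E\,p_{k_t}\le\sum_j4^{-j}2^jp\le2p.\tag{3}$$

We now build the hierarchy. Cap the length of a round at a number so large that any of the $L$ rounds exceeds it with total probability at most $2p$. The options at depth $k\le L$ are the finitely many records of observations and proposals in the first $k$ rounds. Options never terminate.

With probability $p_k$, an option at depth $k$ selects a leaf labelled by the last proposal in its record. Otherwise it simulates round $k+1$ of $\tau$ on the current observation and calls the resulting record. Here $p_0=0$ and $p_L=1$. This hierarchy has $L+1\le8T/p$ levels.

Couple it with the process above, in any environment. Apart from the cap, there is one difference. After an acceptance in round $k$, the process goes on to round $k+1$, whereas the resumed option selects its leaf again with probability $p_k$. There are $T-1$ such occasions. By (3), the coupling fails with probability at most $2p(T-1)+2p$. ∎

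**Corollary 3.5.** *Let $V_p=\max_\tau J(\Theta_p\tau)$. In every task of horizon $T$,*
$$V_{\mathcal H}\le V_p\le V_{\mathcal H}+4Tp.$$
*For the discounted return of a finite POMDP, $V_{\mathcal H}=\lim_{p\to0}V_p$.*

*Proof.* The left inequality holds because $\mathcal H\subseteq\Theta_p\mathcal B$. For the right one, apply Proposition 3.4 with the power of two in $[p,2p)$. A discounted return is continuous on $\mathcal B$, so its maxima over the shrinking compact sets $\Theta_p\mathcal B$ converge to its maximum over $\mathcal C$. ∎

*Remark 2.* The number $V_p$ is itself the value of a POMDP. Let the observation be a function of the hidden state $z$, with transitions $\mathsf P$, reward $R$ and discount $\gamma<1$. A tick earns $pR(z,a)$ in expectation and moves to $z'$ with discounted weight
$$(1-p)\mathbf 1\{z'=z\}+p\gamma\,\mathsf P(z'\mid z,a).$$
These weights sum to the new discount $\gamma_p=1-p(1-\gamma)$. This is a model with short stage duration, in the spirit of Neyman (2013).

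### 3.3 What a Fixed Depth Allows

Under a constant observation, a completed call of an option has the same law forwards and backwards. Only the calls still in progress give time a direction.

**Theorem 3.6.** *Run an $N$-level hierarchy on a constant observation. Let $v_0,\dots,v_d$, with $d\le N$, be the path from the root to the leaf that acts at step $T$. Write*
$$a_1\cdots a_{T-1}=w_0w_1\cdots w_{d-1},$$
*where $w_k$ consists of the actions played between the latest call of $v_k$ and the latest call of $v_{k+1}$. Given the path and the lengths $n_k=|w_k|$, these words are independent, and each has the same law as its reversal.*

*Proof.* We use formal series in noncommuting letters from $\mathcal A$. Let the coefficient $F_v(w)$ be the probability that a call of $v$ plays exactly $w$ and then terminates. For a leaf, $F_v$ is its label. An option makes independent calls until it terminates, so
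$$C_v=\sum_c\pi_v(c)F_c,\qquad G_v=\sum_{j\ge0}\big((1-\beta_v)C_v\big)^j,\qquad F_v=\beta_vG_vC_v .$$
These series are well defined because $C_v$ has no constant term. If $C_v$ is invariant under reversal of words, so is each of its powers. By induction from the leaves, all three series are invariant.

Between its own latest call and the latest call of $v_{k+1}$, option $v_k$ completes some calls and resumes after each one. The joint probability of the path and the words is therefore
$$\prod_{k<d}G_{v_k}(w_k)\,\pi_{v_k}(v_{k+1}),\qquad\text{where }\sum_k|w_k|=T-1.\tag{4}$$
Both claims follow from this product form. ∎

*Proof of the lower bound in Theorem 3.3.* Take one observation and a finite set of integer actions. Pay $1$ if $a_1<\dots<a_T$. With $m=T-1$, we show that every $N$-level hierarchy has
$$J\le\tfrac12+\tfrac12e^{-m(m-1)/N}.\tag{5}$$
Condition on the path in Theorem 3.6. If some $n_k\ge2$, then $w_k$ is increasing with probability at most $1/2$. It remains to bound the probability that all $n_k\le1$.

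Put $g_k(n)=\sum_{|w|=n}G_{v_k}(w)$ and $q_k=g_k(1)$, with $q_k=0$ for $d\le k<N$. We have $g_k(0)=1$, and the term $j=n$ of $G_{v_k}$ gives $g_k(n)\ge q_k^n$. By (4), the probability in question is either zero or at most $e_m(q)/h_m(q)$. Here $e_m$ and $h_m$ are the elementary and complete homogeneous symmetric polynomials. The probability is zero if $m>N$, so assume $m\le N$.

Let $\bar q$ be the mean of $q_0,\dots,q_{N-1}$. Maclaurin's inequality gives $e_m(q)\le\binom Nm\bar q^{\,m}$. For $\xi$ uniform on the probability simplex in $\mathbb R^N$, the Dirichlet moment formula and Jensen's inequality give
$$h_m(q)=\tbinom{N+m-1}{m}\,\mathbb E\Big(\sum_kq_k\xi_k\Big)^m\ge\tbinom{N+m-1}{m}\bar q^{\,m}.$$
The ratio is thus at most $\prod_{i=0}^{m-1}\frac{N-i}{N+i}\le e^{-m(m-1)/N}$. This proves (5).

Now consider a *chain*: a hierarchy of never-terminating options in which $v_k$ either plays its own action or calls $v_{k+1}$. Let $v_k$ play action $k$ with probability $\delta$, and let the last option always play. The chain fails only if some option plays twice in a row. As its length grows, this has probability at most $T\delta+o(1)$. So, with enough actions, clockless behaviors have $J$ arbitrarily close to $1$.

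Since (5) does not depend on the action set, $N=N(T,\varepsilon)$ must satisfy $e^{-m(m-1)/N}\ge1-2\varepsilon\ge e^{-4\varepsilon}$. ∎

## 4 Examples and Applications

Proofs not given here are in the appendices.

**1) Other option networks.** The Feedforward Option Networks of Shokrian Zini et al. let parents share children, and a child returns to the parent that called it. Making one copy of each option per call stack turns such a network into a hierarchy of the same depth. Interest functions (Khetarpal et al. 2020) only change how $\pi_v$ is parametrized. All our limits on hierarchies apply to both models.

**2) The price of hierarchy.** The worst-case loss can be computed exactly.

**Theorem 4.1.** *Every task of horizon $T$ has $V_{\mathcal H}\ge e^{-(T-1)}V^*$. Equality holds in the task with one observation that pays $1$ for playing $T$ given distinct actions in order.*

**3) Alternation.** Take one observation and two actions, and reward every change of action. A two-state controller is rewarded at every step. The best memoryless policy is a fair coin, as in a classical example of Singh, Jaakkola, and Jordan (1994). No hierarchy improves on the coin. This gives the optimal form, at all depths, of the example of Steckelmacher et al.

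**Theorem 4.2.** *With one observation and two actions, every clockless behavior satisfies, for $0\le\gamma<1$,*
$$\mathbb E\sum_{t\ge1}\gamma^{t-1}\mathbf 1\{a_{t+1}\ne a_t\}\le\frac1{2(1-\gamma)}.$$

**4) Cyclic motion.** Consider a crank with three positions, turned by an agent that cannot see it. The actions are the residues modulo $3$. A move from $a$ to $a+1$ earns $1$, a move to $a-1$ earns $-1$, and staying earns $0$. A three-state controller earns $T-1$ in $T$ steps.

**Theorem 4.3.** *Under a constant observation, let $R(a,a')=-R(a',a)\in[-1,1]$. For every $T$, every $N$-level hierarchy satisfies*
$$\mathbb E\sum_{t<T}R(a_t,a_{t+1})\le N.$$
*On the crank, $N$-level hierarchies attain $N-1-o(1)$ as $T\to\infty$.*

*Proof.* By Theorem 3.6, the reward inside each word $w_k$ has mean zero. At most $N$ consecutive pairs of actions are not inside a word.

For the second claim, take a chain of $N$ options. Option $v_k$ plays $k\bmod 3$ with probability $1-T^{-1/2}$, and the last option always plays. With probability tending to $1$, all the options play in turn, which earns $N-1$. The total is never below $-(N-1)$. ∎

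**5) Every level matters.** Depths are already separated with two steps, two actions and one observation.

**Theorem 4.4.** *Under a constant observation, the largest probability with which an $N$-level hierarchy plays $A$ and then $B$ is $\big(\frac N{N+1}\big)^{N+1}$.*

These values increase from $1/4$ to the clockless optimum $1/e$.

**6) Hidden goals.** The next separation is much larger and does not rely on repeated observations. In the *$n$-bit lock*, the actions are the $G=2^n$ strings of $n$ bits, and a uniformly random one is the goal. After a wrong guess the agent observes the position of its first wrong bit. At the start and after a correct guess it observes $1$. An unrestricted agent needs at most $n+1$ guesses.

**Theorem 4.5.** *Take any $G$ environments with distinct goal actions, and choose one uniformly. An $N$-level hierarchy plays the goal within $T$ steps with probability at most*
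$$\frac{|\mathcal S|^N}{G}\binom{T+N-1}{N}.$$
*For the $n$-bit lock and $N\le n$, the infimum of the expected search time over $\mathcal H_N$ lies between*
$$\frac{N\,G^{1/N}}{4en}-\frac N2\qquad\text{and}\qquad2N\,G^{1/N}.$$

**Non-examples.** Two action vertices that point to each other form a relay, so coagent networks with cycles can have a clock. So can options with step counters (Levy et al. 2019) and the modified options of Steckelmacher et al.

## 5 Practical Insights

**1) One bit gives a hierarchy a clock.** Under the HOC rule, $\pi_v$ receives the same input whether $v$ has just been called or has just resumed. Suppose that $\pi_v$ is told which of the two happened.

**Proposition 5.1.** *With this bit, a $T$-level hierarchy reproduces any behavior exactly for $T$ steps.*

*Proof.* The options are the histories $h=(s_1,a_1,\dots,s_t,a_t)$ with $0\le t<T$, and none terminates. When a nonempty $h$ is called, it plays $a_t$. When $h$ resumes under observation $s$, or is the root at the start, it draws $a\sim\sigma(\cdot\mid h,s)$ and calls $(h,s,a)$. If $t=T-1$, it plays $a$ directly. ∎

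The modified model is still a coagent network, so the policy gradient theorem of Shokrian Zini et al. applies to it unchanged.

**2) Changing observations also supply a clock.** If consecutive observations always differ, option $h$ can recover the bit by comparing $s$ with $s_t$. Ordinary $T$-level hierarchies are then optimal. Appending the parity of the time step to the observation ensures this in any task.

**3) A clock does not replace depth.** The proof of Theorem 4.5 covers either modification, with $2|\mathcal S|$ in place of $|\mathcal S|$. Tasks that reveal a hidden goal gradually are therefore natural tests for deep hierarchies. On the lock, no increase in the number of options per level can match one additional level when $n$ is large.

## 6 Conclusion and Future Works

We have characterized the policies that option hierarchies can approximate, found the depth this requires, and traced the restriction to the way consecutive execution paths meet. The results concern representation, and do not say whether gradient training finds the policies that exist. The lower bound in Theorem 3.3 uses a large action set, and the optimal depth for a fixed action set remains open. So does the best long-run average reward of finite hierarchies in a general POMDP, where Theorem 4.3 shows that reversibility is a further obstacle.

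## A The Price of Hierarchy

*Proof of Theorem 4.1.* Let $\sigma$ be optimal, and let $p=1/m$ for an integer $m\ge2$. Define an agent $\tau$ that keeps a presumed history. In stage $t<T$ it draws $a_t$ from $\sigma$, given that history. It proposes $a_t$ until the observation changes or $m$ ticks have passed, and then records the current observation as $s_{t+1}$. In stage $T$ it draws $a_T$ and proposes it forever.

Suppose the presumed and true histories agree at the start of stage $t$. Given $a_t$, consider the event that they agree again at the start of stage $t+1$, with new observation $s$. Its probability is the environment's probability of $s$, multiplied by
$$1-(1-p)^m\quad\text{if }s\ne s_t,\qquad\qquad mp(1-p)^{m-1}\quad\text{if }s=s_t.$$
Both factors are at least $1/e$. So under $\Theta_p\tau$ every history of length $T$ has at least $e^{-(T-1)}$ times its probability under $\sigma$. Payoffs are nonnegative, so $V_p\ge e^{-(T-1)}V^*$. Let $m\to\infty$ and apply Corollary 3.5.

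In the stated task $V^*=1$, and Lemma 3.1 gives the matching upper bound. ∎

*Proof of Theorem 4.2.* Call the actions $\pm1$. Write the behavior as $\Theta_p\tau$ with $p<1$, and condition on the proposals $f_1,f_2,\dots$. Ticks $i<j$ are consecutive acceptances with probability $p^2(1-p)^{j-i-1}$. Independently, the discount accumulated before tick $i$ has mean $\gamma_p^{i-1}$, where $\gamma_p=1-p(1-\gamma)$.

Put $u_i=\gamma_p^{(i-1)/2}f_i$ and $\rho=(1-p)/\sqrt{\gamma_p}<1$. The matrix $(\rho^{|i-j|})$ is positive semidefinite, so
$$\mathbb E\sum_t\gamma^{t-1}a_ta_{t+1}=\frac{p^2}{1-p}\sum_{i<j}u_iu_j\rho^{j-i}\ge-\frac{p^2}{2(1-p)}\sum_iu_i^2=-\frac{p}{2(1-p)(1-\gamma)}.$$
Average over the proposals, let $p\to0$, and use $\mathbf 1\{a_{t+1}\neq a_t\}=(1-a_ta_{t+1})/2$. ∎

## B Depth Separations

*Proof of Theorem 4.4.* The upper bound reduces to a sharp martingale inequality of Dubins and Pitman (1980) and Hill and Kertz (1983). We include the argument.

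Follow the first descent from the root. Let $z_k$ be the probability that a descent from its vertex at depth $k$ ends in $B$, and keep $z_k$ constant after a leaf is reached. Then $z_0,\dots,z_N$ is a martingale with $z_N=\mathbf 1\{a_1=B\}$. If $z_0=0$, then $B$ is never played, so assume $z_0>0$. Put $M_k=\max_{j\le k}z_j$.

The second descent starts at a vertex of the first, so
$$\Pr(a_1=A,a_2=B)\le\mathbb E[M_N(1-z_N)]=\mathbb E[M_N-z_N]=\sum_{k=1}^N\mathbb E[M_k-M_{k-1}].$$
We have $M_k-M_{k-1}=z_k(1-M_{k-1}/M_k)$. By the martingale property the sum equals
$$\mathbb E\Big[z_N\sum_{k=1}^N\big(1-M_{k-1}/M_k\big)\Big]\le z_0N\big(1-z_0^{1/N}\big).$$
The last step is the AM–GM inequality, since the ratios multiply to $z_0$ when $z_N=1$. The bound is largest at $z_0^{1/N}=N/(N+1)$, where it has the stated value.

To attain it, take a chain of $N$ options. Each plays $A$ with probability $q=1/(N+1)$ and otherwise calls the next, except that the last plays $B$ instead of calling. The probability of $A,B$ is $Nq(1-q)^N=\big(\frac N{N+1}\big)^{N+1}$. ∎

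*Proof of Theorem 4.5.* For a child $c$ of $v$, put $\bar\pi(c)=\max_s\pi_v(c\mid s)$. Let $\mu(v)$ be the product of $\bar\pi$ along the path from the root to $v$. The values of $\bar\pi$ over the children of any option sum to at most $|\mathcal S|$. Hence the values of $\mu$ over all leaves sum to at most $|\mathcal S|^N$.

Fix any environment, and let $E_v(t)$ be the expected number of calls of $v$ in the first $t$ steps. At step $t$, option $v$ selects at most one child, and only if $v$ has been called by then. So
$$E_c(t)-E_c(t-1)\le\bar\pi(c)\,E_v(t).$$
The root has $E_v(t)=1$. By induction, a vertex at depth $k$ has $E_v(t)\le\mu(v)\binom{t+k-1}{k}$.

An action $g$ is therefore played within $T$ steps with probability at most $\binom{T+N-1}{N}$ times the sum of $\mu$ over the leaves labelled $g$. This bound does not depend on the environment. Averaging over the $G$ distinct goals proves the first claim.

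For the lock, $|\mathcal S|=n$. Since $\binom{T+N-1}{N}\le(e(T+N-1)/N)^N$, the success probability is at most $1/2$ whenever
$$T-1\le T_0:=\frac{N(G/2)^{1/N}}{en}-N.$$
The expected time is thus at least $T_0/2$, which gives the stated lower bound.

For the upper bound, split the bits into $N$ consecutive nonempty blocks of length at most $\lceil n/N\rceil$. A vertex at depth $k$ fixes the first $k$ blocks, and children are chosen uniformly. An option terminates exactly when the first wrong bit lies in one of the blocks it fixes. Each step then keeps the correct leading blocks and draws the next one correctly with probability at least $2^{-\lceil n/N\rceil}$. The expected time is at most $N2^{\lceil n/N\rceil}\le2NG^{1/N}$. ∎
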